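\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}

\title{Data Rate for State Estimation and Distributed Consensus of Linear Systems with Threshold Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many quantization levels are needed to estimate or coordinate linear systems is a basic question in networked control. If an encoder can store and process exact measurements, the answer is set by the Mahler measure $M(A)$, the product of the moduli of the unstable eigenvalues. If the output is only compared with adjustable thresholds, as in observer-based consensus protocols, the available sufficient number can exceed $M(A)$ by a factor exponential in the system order. In this paper, we close this gap, using thresholds that need not be equally spaced. An observable single-output system can be estimated exponentially fast through a threshold sensor with $K\ge2$ levels if and only if $K>M(A)$. The same condition bounds the $q$-th moment of the error under noise with a bounded moment of higher order. We also determine the optimal convergence rate for several sensors read in turn, and for switched systems with finitely many modes whose current mode is known. Finally, we consider controllable and observable single-output agents with bounded initial states, each of which senses its output only through the symbols that it broadcasts. On a known fixed directed graph rooted at the leader, exponential leader-following consensus is possible if and only if $K>M(A)^{1+1/\kappa}$, where $\kappa$ is the vertex connectivity from the leader.
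\end{abstract}

\section{Introduction}

Agents that communicate over digital channels must reach agreement from finitely many symbols per time step. Following the work on quantized averaging in \cite{kashyap}, dynamic encoders were shown to give exponential consensus with one bit for single integrators \cite{li2011}, two bits for double integrators \cite{li2012}, and $n$ bits for integrators of order $n$ \cite{qiu2016}. Finite data rates for general linear agents were obtained in \cite{you,meng}. Qiu, Xie and Hong \cite{qiu} treated oscillators with characteristic polynomial $(z^2-2z\cos\theta+1)^m$. In their protocol, each agent applies a scalar quantizer to the prediction error of its output, and the resulting symbol drives both its own observer and those of its neighbors. They found that about $[2(1+|\cos\theta|)]^m$ levels suffice, and left open the data rate for general dynamics, in particular for poles outside the unit circle.

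As observed in \cite{qiu}, this number is the cost of estimating a single open-loop system. The quantizer there acts as a \emph{threshold sensor}: it compares the current output with thresholds computed from earlier symbols, and the exact output is then lost. If the characteristic polynomial is $z^n-\sum_j\chi_jz^{n-j}$, prediction from the last $n$ quantized outputs succeeds with
\begin{equation}\label{length}
K>|\chi_1|+\dots+|\chi_n|
\end{equation}
levels. Condition \eqref{length} is also the sufficient condition of Casini, Garulli and Vicino for set membership estimation with adaptive thresholds \cite[Theorem 3]{casini}, and that of Okano and Ishii when the plant is known \cite[Theorem 2]{okano}. The same kind of sensor underlies filtering from quantized innovations \cite{soi}, where the recursions rest on a Gaussian approximation.

The data rate theorem \cite{wong,tatikonda,nair,kostina}, in contrast, asks only for $K>M(A)$, where $M(A)$ is the product of the moduli of the unstable eigenvalues. For systems of higher order, its encoders see the state or reconstruct it from exact outputs, and they then choose which direction of the state space to describe. A threshold sensor can do neither. The two conditions are far apart: for an integrator of order $n$, the sum in \eqref{length} is $2^n-1$, while $M(A)=1$. To our knowledge, it has not been determined how much of this gap is the true price of threshold sensing.

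In this paper, we show that none of it is, provided that the thresholds may be unequally spaced. For an observable single-output system, a threshold sensor with $K\ge2$ levels permits exponential estimation exactly when $K>M(A)$, and its optimal convergence rate equals that of an unrestricted encoder. The same equality of rates holds for several sensors read in turn (Theorem \ref{thm:lti}). No bound on the initial state or the noise needs to be known (Theorem \ref{thm:noise}). These results come from an exact formula for the optimal rate of a switched system with known mode (Theorem \ref{thm:switch}). We then determine the numbers of levels needed for exponential leader-following consensus under the information structure of \cite{qiu}, for controllable and observable single-output agents with bounded initial states on a known fixed directed graph (Theorem \ref{thm:cons}). With identical sensors the condition is $K>M(A)^{1+1/\kappa}$, where $\kappa$ is the vertex connectivity from the leader. In particular, two levels suffice for the oscillators of \cite{qiu}, whatever their order and frequency.

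The difficulty is that a threshold sensor cuts the set of feasible states in a prescribed direction. Dividing the volume by $K$ is easy, but does not control the diameter. For instance, a crosswise cut that halves the area of a long thin triangle shortens the piece at the tip only by a factor $\sqrt2$. We place the thresholds so that the volumes of all relevant dimensions are divided by $K$ together, up to one constant factor per block of measurements. A cut is still wasted on a subspace that the output does not see. We show that in a suitable norm the volume of such a subspace does not grow at that step.

The use of volumes of several dimensions as a potential comes from contextual search \cite{paesleme,lobel}. There the unknown vector is fixed and a constant factor may be lost at each cut, which cannot be afforded here. Volume growth in all dimensions also governs unrestricted coding for switched systems \cite{berger}. We further borrow zooming and periodic range tests from \cite{brockett,kostina}, the embedding of messages in an unstable state from \cite{sahai}, and network coding from \cite{acly,lyc}.

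Section \ref{sec:problem} formulates the problems. Section \ref{sec:switch} treats switched systems, and Section \ref{sec:lti} derives the time-invariant results. Consensus is studied in Section \ref{sec:cons}. Sections \ref{sec:example} and \ref{sec:end} contain examples and conclusions, and the lemmas are proved in the Appendix.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, and $\Ball$ for the closed unit ball. If $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then
\[
M(A)=\prod_{j}\max\{1,|\lambda_j|\},\qquad M_\g(A)=M(A/\g).
\]
Empty products equal $1$, and $A|W$ is the restriction of $A$ to an invariant subspace $W$. The volume of the parallelotope spanned by $u_1,\dots,u_k$ is $|u_1\wedge\dots\wedge u_k|$. For a subspace $V$ with orthonormal basis $u_1,\dots,u_k$, we put $J(F,V)=|Fu_1\wedge\dots\wedge Fu_k|$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

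\section{Problem Formulation}\label{sec:problem}

A threshold sensor with $K$ levels is given numbers $\tau_1\le\dots\le\tau_{K-1}$. For an input $y\in\R$ it reports the symbol
\[
s=j\quad\text{if }\tau_{j-1}<y\le\tau_j,\qquad \tau_0=-\infty,\ \tau_K=+\infty .
\]
For $K=2$ it is a single comparator.

The estimation problem concerns the system
\begin{equation}\label{lti}
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=c_i^\top x(t)+v_i(t),\quad i=1,\dots,p,
\end{equation}
with $x(t)\in\R^n$. Output $y_i$ is read by a threshold sensor with $K_i\ge2$ levels, and in each time step the sensors are read in the order $1,\dots,p$. A \emph{scheme} sets the thresholds of each reading as a function of the symbols already reported, and forms $\hat x(t)$ from the symbols reported before time $t$. A rate $\g>0$ is \emph{achievable} if some scheme ensures
\begin{equation}\label{rate}
|x(t)-\hat x(t)|\le C\g^t,\quad t\ge0,
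\end{equation}
for all $|x(0)|\le1$ when $w=0$ and $v=0$. Exponential estimation is possible if some $\g<1$ is achievable.

\begin{rem}\label{rem:shift}
Shifting and scaling the thresholds amounts to shifting and scaling the output by known quantities. Hence known inputs may be removed from \eqref{lti}, and a rule designed for $\Ball$ can be used on any known ball.
\end{rem}

The consensus problem concerns $N\ge2$ agents
\begin{equation}\label{agents}
x^i(t+1)=Ax^i(t)+Bu_i(t),\qquad y_i(t)=c^\top x^i(t),\quad i=1,\dots,N,
\end{equation}
on a fixed directed graph $\mathcal G$ known to the designer. Agent $i$ reads $y_i(t)$ through a threshold sensor with $K_i\ge2$ levels, and the symbol $s_i(t)$ is heard without error by its out-neighbors. There is no other sensing or communication. A \emph{protocol} sets the thresholds of agent $i$ at time $t$ from the symbols of $i$ and its in-neighbors before time $t$, and sets $u_i(t)$ from these symbols up to time $t$. The protocol of \cite{qiu} has this form.

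The common trajectory must be specified, since otherwise each agent could steer itself to the origin. We say that \emph{leader-following consensus} holds at rate $\g$ if $u_1=0$ and
\begin{equation}\label{cons}
|x^i(t)-r(t)|\le C\g^t,\quad t\ge0,\ i=1,\dots,N,
\end{equation}
with $r(t)=x^1(t)$, uniformly over the admissible initial states. \emph{Average consensus} means \eqref{cons} with $r(t)=A^t\frac1N\sum_ix^i(0)$ and no restriction on $u_1$.

\section{Switched System Case}\label{sec:switch}

We begin with a more general model, which separates the geometry of the cuts from the spectral properties of $A$:
\begin{equation}\label{switched}
x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad y(t)=c_{\sigma(t)}^\top x(t)+v(t).
\end{equation}
The mode sequence $\sigma$ is an arbitrary walk in a given finite directed graph in which every vertex has a successor. At time $t$ the sensor has $K_{\sigma(t)}\ge1$ levels, where one level means a lost measurement. A scheme may use $\sigma(0),\dots,\sigma(t)$ at time $t$, and \eqref{rate} must hold for all $\sigma$ with one constant.

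Put $F_0=I$, $F_t=A_{\sigma(t-1)}\cdots A_{\sigma(0)}$ and $\ell_t=F_t^\top c_{\sigma(t)}$, so that $y(t)=\ell_t^\top x(0)$ without noise. For a subspace $V\ne\{0\}$ define
\begin{equation}\label{aT}
\Lambda_T(V)=\prod_{t<T:\ \ell_t\not\perp V}K_{\sigma(t)},\qquad
a_T=\sup_{\sigma,V}\left(\frac{J(F_T,V)}{\Lambda_T(V)}\right)^{1/\dim V}.
\end{equation}
Thus $a_T$ compares the volume growth of $V$ with the levels of those readings that see $V$. If $F_T$ is not injective on $V$, the quotient in \eqref{aT} is zero from time $T$ on. Otherwise the quotient over a longer window is the product of the quotient of $V$ over $[0,T)$ and that of $F_TV$ over the remaining steps. Hence $a_{T+T'}\le a_Ta_{T'}$, and the limit
\[
\g^*=\lim_{T\to\infty}a_T^{1/T}
\]
exists.

\subsection{Encoding-decoding scheme}

We describe one block of $T$ steps without noise, with parameters $\eta>0$ and $\eps\in(0,1)$. Suppose that $x(0)$ is known to lie in an ellipsoid $\E$, possibly degenerate. By Remark \ref{rem:shift} we take its center to be $0$. Let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be its semi-axes, with orthonormal directions $e_1,\dots,e_n$, and put $\alpha_{n+1}=0$. Let $\pi_k$ be the orthogonal projection onto $V_k=\mathrm{span}\{e_1,\dots,e_k\}$. The dimensions at which $\E$ is nearly flat form the set
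\[
\mathcal I=\{k:\ \alpha_k>0,\ \alpha_{k+1}\le\eps\alpha_k\}.
\]
For $k\in\mathcal I$, let $\mu_k$ be the uniform probability measure on $P_k(0)=\E\cap V_k$, and put $W_k(0)=1$. Call $k\in\mathcal I$ \emph{active} at time $t$ if $|\pi_k\ell_t|\ge\eta$.

At time $t$, consider the measure on $\R$ given by
\begin{equation}\label{nu}
\nu_t(I)=\sum_{k\text{ active}}W_k(t)\,\mu_k\{\xi\in P_k(t):\ \ell_t^\top\xi\in I\}.
\end{equation}
It has no atoms. Choose thresholds that divide it into $K_{\sigma(t)}$ parts of equal mass, or any thresholds if $\nu_t=0$. Let $I_t=[\tau_{s-1},\tau_s]\cap\R$ be the closed interval of the reported symbol $s$. For each active $k$ set
\begin{equation}\label{update}
P_k(t+1)=\{\xi\in P_k(t):\ \ell_t^\top\xi\in I_t\},\qquad W_k(t+1)=K_{\sigma(t)}W_k(t),
\end{equation}
and leave the other $P_k$ and $W_k$ unchanged.

At the end of the block, $x(0)$ lies in the compact convex set
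\[
P=\{x\in\E:\ \ell_t^\top x\in I_t,\ 0\le t<T\}.
\]
By John's theorem \cite{john}, applied in the affine hull of $F_TP$, there is an ellipsoid $\E^+\supseteq F_TP$ that lies inside $F_TP$ after being shrunk about its center by the factor $n$. The next block starts from $\E^+$. For symbol strings with $P=\emptyset$ we put $\E^+=\{0\}$.

\subsection{Lemmas}

For $\Gamma\ge1$, we measure an ellipsoid by
\[
\Phi(\E)=\max_{1\le k\le n}\Gamma^kD_k(\E)^{1/k},\qquad D_k(\E)=\alpha_1\cdots\alpha_k .
\]
The point of the first lemma is that the loss factor $2n^3$ does not depend on $T$.

\begin{lem}\label{lem:block}
For every $T\ge1$ and $b>a_T$ there are $\eta$, $\eps$ and $\Gamma$ such that $\Phi(\E^+)\le2n^3b\,\Phi(\E)$ for all ellipsoids $\E$, all mode sequences and all symbol strings.
\end{lem}

The second lemma combines many blocks into a finite table that tolerates noise.

\begin{lem}\label{lem:table}
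Let $\g>\g^*$ and $\beta>0$. There are $T\ge1$, $\delta\in(0,1]$ and a scheme on $[0,T]$ such that $|x(T)-\hat x(T)|\le\beta\g^T$ whenever $|x(0)|\le1$ and $|w(t)|,|v(t)|\le\delta$ for $t<T$. The length $T$ may be taken to be a multiple of any given integer.
\end{lem}

\subsection{Convergence analysis and data rate}

\begin{thm}\label{thm:switch}
The following statements hold for system \eqref{switched}.

1) Every $\g>\g^*$ is achievable.

2) No $\g<\g^*$ is achievable, even if the intervals of the sensor are replaced by arbitrary partitions of $\R$ into $K_{\sigma(t)}$ sets.

3) Let $\g^*<\g<1$, and suppose that bounds $|x(0)|\le C^*$ and $|w(t)|,|v(t)|\le\bar\omega$ are known. Then some scheme ensures $|x(t)-\hat x(t)|\le C(C^*\g^t+\bar\omega)$.
\end{thm}

\begin{IEEEproof}
For 3), take the table of Lemma \ref{lem:table} with $\beta=1$, and put $\hat x(0)=0$ and $r_j=\max\{C^*\g^{jT},\bar\omega/\delta\}$. If the error at time $jT$ is at most $r_j$, run the table on the ball of radius $r_j$ about $\hat x(jT)$. The error at time $(j+1)T$ is then at most $\g^Tr_j\le r_{j+1}$. In between, propagate the estimate in open loop, with error at most $Cr_j$. When $\bar\omega=0$ this argument does not need $\g<1$, which proves 1).

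For 2), suppose that \eqref{rate} holds. Fix $\sigma$ and a subspace $V$ of dimension $k$. For $x(0)\in V$, a reading with $\ell_t\perp V$ has input zero, so its symbol is determined by the earlier ones. At most $\Lambda_T(V)$ symbol strings therefore occur, and $F_T(V\cap\Ball)$ is covered by that many balls of radius $C\g^T$. Comparing $k$-dimensional volumes gives $J(F_T,V)\le\Lambda_T(V)(C\g^T)^k$. Thus $a_T\le C\g^T$ and $\g^*\le\g$.
\end{IEEEproof}

\begin{rem}
The table is computed off line. Without noise, the thresholds used on line are a predicted output plus a geometric scaling function times a table entry. The scheme thus differs from the encoder of \cite{qiu} mainly in that the quantizer depends on a bounded number of recent symbols. We make no claim that the table or the constant $C$ is small.
\end{rem}

\section{Time-invariant Case}\label{sec:lti}

We now evaluate the optimal rate for \eqref{lti}. For $\J\subseteq\{1,\dots,p\}$ let
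\[
\U_\J=\{x:\ c_i^\top A^tx=0\text{ for all }i\in\J,\ t\ge0\}
\]
be the subspace that the sensors in $\J$ cannot observe. In particular, $\U_\emptyset=\R^n$.

\begin{assu}\label{ass:obs}
The system is observable, that is, $\U_{\{1,\dots,p\}}=\{0\}$.
\end{assu}

\subsection{Lemmas}

The first lemma collects two standard estimates. The second says that volume can grow only in proportion to the number of readings that see it.

\begin{lem}\label{lem:vol}
1) Given $\g,C_1,C_2>0$, there is $C$ such that, for all $T$ and $z$, the set $\{x:|x|\le C_1,\ |A^Tx-z|\le C_2\g^T\}$ has volume at most $CM_\g(A)^{-T}$.

2) The set $A^T\Ball$ can be covered by $M(A)^Te^{o(T)}$ balls of radius $1/2$.
\end{lem}

\begin{lem}\label{lem:growth}
Let Assumption \ref{ass:obs} hold. Suppose that $A$ has no eigenvalue on the unit circle and that $M(A|\U_\J)\le\prod_{i\notin\J}K_i$ for all $\J$. For every $\vartheta>1$ there is $C$ such that, for all $T$ and all subspaces $V\neq\{0\}$,
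\[
J(A^T,V)\le C\vartheta^T\prod_{i=1}^pK_i^{n_i},\qquad n_i=\#\{0\le t<T:\ c_i\not\perp A^tV\}.
\]
\end{lem}

\subsection{Convergence analysis and data rate}

\begin{thm}\label{thm:lti}
Under Assumption \ref{ass:obs}, let $\g_A$ be the infimum of all $\g>0$ such that
\begin{equation}\label{region}
M_\g(A|\U_\J)\le\prod_{i\notin\J}K_i\quad\text{for all }\J\subseteq\{1,\dots,p\}.
\end{equation}
Every $\g>\g_A$ is achievable by threshold sensors. No $\g<\g_A$ is achievable, even if each symbol of sensor $i$ may be an arbitrary function of $y_i(0),\dots,y_i(t)$ and all earlier symbols. Exponential estimation is possible if and only if
\begin{equation}\label{strict}
M(A|\U_\J)<\prod_{i\notin\J}K_i\quad\text{for all }\J\subsetneq\{1,\dots,p\}.
\end{equation}
For a single output, \eqref{strict} reads $K>M(A)$.
\end{thm}

\begin{IEEEproof}
1) Sufficiency. Write \eqref{lti} in the form \eqref{switched}, with modes $1,\dots,p$ visited cyclically, $A_1=\dots=A_{p-1}=I$ and $A_p=A$. Let $\g>\g_A$ differ from the moduli of the eigenvalues. Since $M_\g$ is nonincreasing in $\g$, Lemma \ref{lem:growth} applies to $A/\g$. Over $j$ full cycles, the quotient in \eqref{aT} is therefore at most $C\vartheta^j\g^{j\dim V}$. Any window consists of full cycles and at most $2p$ further steps, which contribute a bounded factor. Hence $a_T\le C(\vartheta\g)^{T/p}$. Letting $\vartheta\downarrow1$ and $\g\downarrow\g_A$ gives
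\begin{equation}\label{compare}
(\g^*)^p\le\g_A ,
\end{equation}
and Theorem \ref{thm:switch} applies.

2) Necessity. Suppose that \eqref{rate} holds and let $x(0)\in\U_\J$. The sensors in $\J$ then see only zeros, so at most $\prod_{i\notin\J}K_i^T$ symbol strings occur before time $T$. By Lemma \ref{lem:vol} for $A|\U_\J$, the initial states that give one string lie in a set of volume at most $CM_\g(A|\U_\J)^{-T}$. These sets cover $\U_\J\cap\Ball$, and letting $T\to\infty$ gives \eqref{region}.

3) Data rate. If \eqref{strict} holds, then $\g_A<1$ by continuity. Conversely, let \eqref{region} hold with $\g<1$. A matrix has $M<M_\g$ unless it is Schur stable, in which case $M=1$. As $K_i\ge2$, \eqref{strict} follows.
\end{IEEEproof}

\begin{rem}
A longer linear predictor cannot reduce the sum in \eqref{length} to $M(A)$ in general. Let $A$ have the two eigenvalues $1$ and $\lambda>1$. An exact predictor $\sum_{j\ge1}\chi_jy(t-j)$ of any finite length satisfies $\sum_j\chi_j=\sum_j\chi_j\lambda^{-j}=1$. Its positive coefficients thus sum to at least $\lambda$, so $\sum_j|\chi_j|\ge2\lambda-1$, whereas $M(A)=\lambda$. Such infima are studied in \cite{schinzel} under the name of reduced length.
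\end{rem}

\begin{rem}
Inequalities of the form \eqref{strict} are familiar for unrestricted encoders \cite{matveev}. For threshold sensors it matters that they are read in turn. Two sensors that read the same scalar simultaneously distinguish only $K_1+K_2-1$ intervals.
\end{rem}

The next theorem removes all prior bounds. Put $\omega(t)=\max\{|w(t)|,|v_1(t)|,\dots,|v_p(t)|\}$.

\begin{thm}\label{thm:noise}
Let Assumption \ref{ass:obs} and \eqref{strict} hold, and let $\eps>0$. There are a scheme and constants $C$ and $\lambda\in(0,1)$ such that, for all initial states and noise sequences,
\begin{equation}\label{iss}
|x(t)-\hat x(t)|\le C\Big(1+\lambda^t|x(0)|^{1+\eps}+\sum_{t'<t}\lambda^{t-t'}\omega(t')^{1+\eps}\Big).
\end{equation}
Consequently, for $q\ge1$, the error has a bounded $q$-th moment whenever $|x(0)|$ and $\omega(t)$ have uniformly bounded moments of order $q(1+\eps)$. No independence is required.
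\end{thm}

\begin{IEEEproof}
1) A range test. Write the characteristic polynomial as $z^d\chi(z)$ with $\chi(0)\ne0$. If $h$ is a polynomial of degree $n$, each coefficient of $\chi h$ is a nonzero linear form in the coefficients of $h$. We may therefore choose $h$ so that $\chi h=\sum_{j=0}^{l}g_jz^j$ has $g_j\neq0$ for all $j$. Then $l\ge n$ and
\begin{equation}\label{annih}
\sum_{j=0}^lg_jA^{d+j}=0 .
\end{equation}

The scheme works in rounds of fixed length. A round begins with an estimate $\hat x$ and a radius $r\ge1$, initially $0$ and $1$. Count time from the start of the round. Let $e$ be the error at that moment, and $\omega$ the largest value of $\omega(t)$ in the round. The first $d+l+1$ steps form a test. At step $d+j$, each sensor compares
\[
\mathrm{sgn}(g_j)\big(y_i(d+j)-c_i^\top A^{d+j}\hat x\big)
\]
with $3C_1r$. Here $C_1$ is chosen so that this quantity differs from $\mathrm{sgn}(g_j)c_i^\top A^{d+j}e$ by at most $C_1\omega$, and so that $|c_i^\top A^{d+j}e|\le C_1|e|$. The test passes if every comparison reports the lower side.

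The test passes whenever $\max\{|e|,\omega\}\le r$. Conversely, if it passes, all the numbers $\mathrm{sgn}(g_j)c_i^\top A^{d+j}e$ are at most $3C_1(r+\omega)$. By \eqref{annih}, their sum over $j$ with weights $|g_j|$ is zero, so they are also at least $-C(r+\omega)$. Observability gives $|A^de|\le C(r+\omega)$. The open-loop error at the end of a passed test is thus at most $C_2(r+\omega)$, with $C_2\ge1$.

2) The rest of the round. By \eqref{compare}, Lemma \ref{lem:table} applies with $\g=1$, $\beta=1/(4C_2)$ and a whole number of cycles. If the test passes, run this table on the ball of radius $2C_2r$ about the current estimate, and put $r^+=\max\{1,r/2\}$. If it fails, propagate the estimate in open loop and put $r^+=Rr$, where $R\ge1$ is chosen below. The table has finitely many entries. Hence, for some $C_3$ independent of $R$, the error $e^+$ at the end of the round satisfies
\[
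|e^+|\le C_3(r+\omega)\ \text{ after a pass},\qquad |e^+|\le C_3(|e|+\omega)\ \text{ after a failure}.
\]
Choose $R$ with $R^\eps\ge2(2C_3)^{1+\eps}$.

3) Convergence. Let $U=r$ if $|e|\le r$, and $U=2Rr^{-\eps}|e|^{1+\eps}$ otherwise. Then $U\ge\max\{r,|e|\}$. There are three cases for its next value $U^+$.

If the test passes and $\omega\le\delta r$, the hypotheses of the scaled table hold and $|e^+|\le r/2$. Hence $U^+=r^+\le\max\{1,U/2\}$.

If the test fails and $\omega<|e|$, then $|e|>r$, so $U>2Rr$. Also $|e^+|\le2C_3|e|$, and
\[
U^+\le\max\{Rr,\ 2R(Rr)^{-\eps}(2C_3|e|)^{1+\eps}\}\le U/2 .
\]

Otherwise, either the test passes with $\omega>\delta r$, or it fails with $\omega\ge|e|$, which forces $\omega>r$. In both situations $r^+$ and $|e^+|$ are at most $C\omega$. Since $r^+\ge1$, we get $U^+\le C(1+\omega^{1+\eps})$.

Thus $U^+\le U/2+C(1+\omega^{1+\eps})$ in every round. Iterating this bound, and using open-loop estimates inside the rounds, gives \eqref{iss}. The moment bound follows from Minkowski's inequality.
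\end{IEEEproof}

\begin{rem}
For an observable single-output system with Gaussian initial state and stationary Gaussian noise, one comparator thus keeps the mean square error bounded whenever $M(A)<2$. If the plant has an input matrix $B$ with $(A,B)$ stabilizable, a stabilizing gain applied to $\hat x$ also bounds the second moment of the state.
\end{rem}

\section{Distributed Consensus}\label{sec:cons}

We return to the agents \eqref{agents} and call agents $2,\dots,N$ the followers.

\begin{assu}\label{ass:agent}
The pair $(A,B)$ is controllable, the output $c^\top x$ makes the system observable, and $\mathcal G$ has a spanning tree rooted at agent $1$.
\end{assu}

\begin{assu}\label{ass:init}
The admissible initial states are those with $|x^i(0)|\le C^*$ for all $i$, where $C^*>0$ is known.
\end{assu}

A set $S$ of followers is a \emph{separator} if some agent outside $S$ cannot be reached from agent $1$ by a path that avoids $S$. Separators are nonempty by Assumption \ref{ass:agent}. Let $\kappa$ be the smallest size of a separator, with $\kappa=\infty$ if there is none. The relevant inequalities are
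\begin{equation}\label{net}
K_i>M_\g(A)\ \text{ for all }i,\qquad \prod_{i\in S}K_i>M_\g(A)^{|S|+1}\ \text{ for all separators }S .
\end{equation}

\subsection{Encoding-decoding scheme and distributed control law}

Assume \eqref{net}. After multiplying states, inputs and thresholds by $\g^{-t}$, we may replace $(A,B)$ by $(A/\g,B/\g)$ and aim at a bounded tracking error. We do so in this subsection and write $M=M(A)$ for the new matrix.

\emph{Parameters.} Choose $\zeta>1$ and positive integers $b_i$ and $h$ with
\begin{equation}\label{param}
M\zeta^{b_i}<K_i,\qquad \zeta^h>M,\qquad \sum_{i\in S}b_i\ge h\ \text{ for all separators }S .
\end{equation}
To see that this is possible, take the largest $b_i$ and the smallest $h$ allowed by the first two conditions. As $\zeta\downarrow1$, we have $b_i\log\zeta\to\log(K_i/M)$ and $h\log\zeta\to\log M$, so the third condition follows from \eqref{net}. Next choose $\beta_i\in[\zeta^{b_i},K_i/M)$ outside the spectrum of $A$, and a positive integer $G$ with $\zeta^{hG}>M^{G+N}$.

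Time is divided into slots of $L$ steps, with $L$ large. A packet is an element of the field $\mathbb F_Q$, where $Q$ is the power of $2$ with $\zeta^L/4<Q\le\zeta^L/2$. Put $T=(G+N)L$. By Lemma \ref{lem:vol} and the choice of $G$, the set $A^T\Ball$ can be covered by $Q^{hG}$ balls of radius $1/2$ once $L$ is large.

\emph{Sensing and signaling with one symbol.} Write $x^i=\xi_i+f_i$, where $\xi_i(t)=A^tx^i(0)$ and the forced response $f_i$ is known to agent $i$. Follower $i$ keeps an auxiliary scalar
\[
\varphi_i(t+1)=\beta_i\varphi_i(t)+m_i(t),\qquad\varphi_i(0)=0 .
\]
Here $m_i(jL)\in\{0,\dots,Q^{b_i}-1\}$ represents the $b_i$ packets that it sends in slot $j$, and $m_i(t)=0$ at other times. By shifting its thresholds, the follower quantizes $c^\top\xi_i+\varphi_i$. This is the output of an observable system with state $(\xi_i,\varphi_i)$, bounded disturbance $m_i$, and Mahler measure $M\beta_i<K_i$. Theorem \ref{thm:noise} gives estimates $\hat\xi_i$ and $\hat\varphi_i$ that depend on $s_i$ alone. The leader runs the scheme of the same theorem on $\xi_1$. All these estimates have errors bounded by a known constant $C_0$.

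Suppose that two packet sequences first differ in slot $j$. Since $Q^{b_i}\le\beta_i^L/2$, for $t>jL$ their values of $\varphi_i(t)$ differ by at least
\[
\beta_i^{t-1-jL}\Big(1-\frac{Q^{b_i}-1}{\beta_i^L-1}\Big)\ge\tfrac12\beta_i^{t-1-jL}.
\]
This exceeds $2C_0$ after a bounded delay. Hence there is $d$ such that the out-neighbors of every follower recover its packets of slot $j$ exactly by the start of slot $j+d$.

\emph{Describing the reference.} The out-neighbors of the leader all know $\hat r=\hat\xi_1$. Put $z_0=\hat r(0)=0$ and $\varrho=2(1+\|A^T\|)C_0$, and cover $\varrho A^T\Ball$ by $Q^{hG}$ balls of radius $\varrho/2$. Suppose that $|\hat r(gT)-z_g|\le\varrho$. The $g$-th message is the index of the first ball that contains $A^T(\hat r(gT)-z_g)$, and $z_{g+1}$ is $A^Tz_g$ plus the center of that ball. Then
\[
|\hat r((g+1)T)-z_{g+1}|\le(1+\|A^T\|)C_0+\varrho/2=\varrho ,
\]
so the construction continues for all $g$. Each message consists of $hG$ packets.

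\emph{Relaying.} We use the multicast theorem \cite{acly,lyc}. Consider a finite acyclic directed multigraph whose edges each carry one element of $\mathbb F_Q$. If there are $k$ edge-disjoint paths from the source to each sink, then for all sufficiently large $Q$ the source can deliver the same $k$ elements to all sinks.

Form a network with a vertex $(i,k)$ for each follower $i$ and each round $0\le k<G+N$. Join the source to every $(i,k)$ for which $i$ hears the leader. Join $(i,k)$ to $(i',k+1)$ if $i'$ hears $i$. Each follower $j$ that does not hear the leader has a sink, fed by every $(i,k)$ such that $j$ hears $i$. Each of these connections consists of $hG$ parallel edges. Finally, split $(i,k)$ into two vertices joined by $b_i$ edges. Whatever leaves $(i,k)$ is then a function of $b_i$ packets, which agent $i$ can broadcast.

Fix such a follower $j$. By \eqref{param} and the max-flow min-cut theorem with vertex capacities, $\mathcal G$ contains $h$ simple paths from $1$ to $j$, repetitions allowed, of which at most $b_i$ have $i$ as an interior vertex. Starting each path in each of the rounds $0,\dots,G-1$ gives $hG$ edge-disjoint paths to the sink of $j$. The network does not depend on $L$. For large $L$ it therefore delivers a message to all followers.

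Round $k$ of message $g$ is carried out in slot
\[
g(G+N)+k\big(1+d(G+N)\big).
\]
These slots are distinct, as is seen by reducing modulo $G+N$. Consecutive rounds are more than $d$ slots apart, and round $0$ starts at time $gT$, when the message is available. Every follower thus learns each $z_g$ with bounded delay.

\emph{Control law.} Follower $i$ puts $\hat r_i(t)=A^{t-gT}z_g$, where $g\le t/T$ is the latest index for which it knows $z_g$. With a gain $\Theta$ that makes $A+B\Theta$ Schur stable, it applies
\begin{equation}\label{control}
u_i(t)=\Theta\big(\hat\xi_i(t)+f_i(t)-\hat r_i(t)\big).
\end{equation}

\subsection{Consensus analysis and data rate}

\begin{thm}\label{thm:cons}
Let Assumptions \ref{ass:agent} and \ref{ass:init} hold, and let $0<\g<1$.

1) If \eqref{net} holds, leader-following consensus is achievable at rate $\g$. If $\mathcal G$ is also strongly connected, so is average consensus.

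2) If leader-following consensus is achievable at rate $\g$, then \eqref{net} holds with $\ge$ in place of $>$.

3) Leader-following consensus is achievable at some rate below $1$ if and only if \eqref{net} holds with $M(A)$ in place of $M_\g(A)$. When all $K_i=K$, this condition is
\[
K>M(A)^{1+1/\kappa}.
\]
\end{thm}

\begin{IEEEproof}
1) Sufficiency. In the scaled variables, $\hat\xi_i-\xi_i$ and $\hat r_i-r$ are bounded, and $r(t+1)=Ar(t)$. By \eqref{control}, $x^i-r$ obeys a recursion with the stable matrix $A+B\Theta$ and a bounded input. It is therefore bounded, which is \eqref{cons} in the original variables.

For average consensus, choose a spanning tree directed toward agent $1$, so that each agent hears its children. Let $\Xi_i$ be the sum of the $\xi_j$ over the subtree rooted at $i$. Agent $i$ now quantizes
\[
c^\top\Big(\xi_i+\sum_{j\text{ child of }i}\hat\Xi_j\Big)+\varphi_i ,
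\]
with $\varphi_1=0$. By induction from the leaves, this is $c^\top\Xi_i+\varphi_i$ plus bounded measurement noise. Theorem \ref{thm:noise} gives estimates $\hat\Xi_i$ and $\hat\varphi_i$ from $s_i$ alone, with bounded errors. Put $\hat\xi_i=\hat\Xi_i-\sum_{j\text{ child of }i}\hat\Xi_j$ and $\hat r=\hat\Xi_1/N$. The rest of the protocol is unchanged, except that agent $1$ also applies \eqref{control}.

2) Necessity. Fix a horizon $T$. The initial states that produce given symbols at all agents before time $T$ are described by finitely many linear inequalities, so all sets below are measurable.

First let only $x^i(0)$ vary. By induction on time, the string $s_i(0),\dots,s_i(T-1)$ determines all inputs before time $T$ and the states of all other agents at time $T$. By \eqref{cons}, it confines $A^Tx^i(0)$ to a ball of radius $C\g^T$. Lemma \ref{lem:vol} gives $1\le CK_i^TM_\g(A)^{-T}$, and hence $K_i\ge M_\g(A)$.

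Now let $S$ be a separator, and let only $x^1(0)$ and $x^i(0)$, $i\in S$, vary. Fix the symbols of the agents in $S$ before time $T$, and let $\Omega$ be the set of initial states that produce them. Let $W\neq\emptyset$ consist of the agents outside $S$ that cannot be reached from the leader while avoiding $S$. All their in-neighbors lie in $W\cup S$, so their states at time $T$ are the same throughout $\Omega$. By \eqref{cons} and Lemma \ref{lem:vol}, $x^1(0)$ is confined to a set of volume $CM_\g(A)^{-T}$.

If $x^1(0)$ is fixed as well, all symbols and all inputs before time $T$ are determined. Each $x^i(0)$ with $i\in S$ is then confined to a set of volume $CM_\g(A)^{-T}$. By Fubini's theorem,
\[
\mathrm{vol}\,\Omega\le CM_\g(A)^{-(|S|+1)T}.
\]
There are at most $\prod_{i\in S}K_i^T$ sets $\Omega$, and they cover a fixed product of balls. Letting $T\to\infty$ gives the required inequality.

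3) Data rate. This follows from 1) and 2) as in step 3) of the proof of Theorem \ref{thm:lti}.
\end{IEEEproof}

\begin{rem}
The exponent $|S|+1$ arises because the symbols of a separator must reveal the states of its own members as well as that of the leader. With identical sensors, $K>M(A)^2$ suffices on every graph rooted at the leader, and it is already necessary on the chain $1\to2\to3$.
\end{rem}

\begin{rem}\label{rem:osc}
For the oscillators of \cite{qiu}, $M_\g(A)=\g^{-2m}$ when $\g\le1$. Two levels therefore suffice for every $m$ and $\theta$, and the infimum of the leader-following rates with $K$ levels is $K^{-1/(2m(1+1/\kappa))}$. The dependence on $|\cos\theta|$ found in \cite{qiu} is thus a property of the linear predictor. The protocol of \cite{qiu} remains much simpler than ours, which uses the whole graph at the design stage.
\end{rem}

\section{Numerical Example}\label{sec:example}

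We evaluate the conditions in two cases. The example of \cite{qiu} has $m=2$ and $\theta=\pi/3$, and uses nine levels with $\g=0.9975$. By Theorem \ref{thm:cons}, on every connected undirected graph these agents reach average consensus with two levels at any rate above $2^{-1/8}\approx0.917$. With nine levels they reach it at any rate above $9^{-1/8}\approx0.760$.

Next let $A$ be the Jordan block of order $10$ with eigenvalue $1.05$, with the first state measured and the last one actuated. The sum in \eqref{length} is $2.05^{10}-1\approx1309.8$, so that condition asks for $1310$ levels. Since $M(A)=1.05^{10}\approx1.63$, one comparator suffices for estimation. For consensus, $M(A)^{1+1/\kappa}$ is about $2.65$, $2.08$ and $1.92$ when $\kappa=1,2,3$. Three levels thus give exponential leader-following consensus on every graph rooted at the leader, and two levels do so exactly when $\kappa\ge3$.

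\section{Concluding Remarks}\label{sec:end}

We have shown that, for observable time-invariant linear systems, threshold sensors read in turn need no more levels than unrestricted encoders and have the same optimal convergence rate. For switched systems with known mode, the optimal rate is found by comparing the volume growth of each subspace with the readings that see it. When one symbol serves for both sensing and broadcasting, the levels needed for leader-following consensus are determined by the Mahler measure and the separators of the graph.

Our tables and transient constants may be very large, and it would be useful to have an efficient rule with the same number of levels. We have not determined the optimal number of equally spaced thresholds, nor the requirements for sensors that are read simultaneously. Switching communication graphs and noisy links also remain outside Theorem \ref{thm:cons}.

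\appendix

\noindent{\em Proof of Lemma \ref{lem:block}.}
Fix $b'\in(a_T,b)$. Let $H\ge1$ bound $\|F_T\|$ and $|\ell_t|$, $t<T$, over the finitely many mode strings of length $T$. Write $D_k=D_k(\E)$, $D_0=1$ and $\Phi=\Phi(\E)$. We may assume $P\ne\emptyset$.

1) Choice of $\eta$. Let $\Lambda^\eta(V)$ be the product of $K_{\sigma(t)}$ over those $t<T$ for which the projection of $\ell_t$ onto $V$ has length at least $\eta$. We claim that for some $\eta>0$,
\begin{equation}\label{eta}
J(F_T,V)\le(b')^{\dim V}\Lambda^\eta(V)\quad\text{for all }\sigma,V .
\end{equation}
Otherwise there are counterexamples $V^{(j)}$ with $\eta_j\to0$. Along a subsequence they have the same mode string and dimension, and converge to a subspace $V$. Every $t$ with $\ell_t\not\perp V$ contributes to $\Lambda^{\eta_j}(V^{(j)})$ for large $j$. Hence $J(F_T,V)\ge(b')^{\dim V}\Lambda_T(V)$, contrary to $b'>a_T$.

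2) All projections shrink together. The reported interval carries the fraction $1/K_{\sigma(t)}$ of the mass of \eqref{nu}. By \eqref{update}, the sum $\sum_{k\in\mathcal I}W_k(t)\mu_k(P_k(t))$ therefore does not depend on $t$. It is at most $n$ at $t=0$, and $W_k(T)=\Lambda^\eta(V_k)$. Thus
\[
\mu_k(P_k(T))\le n/\Lambda^\eta(V_k),\quad k\in\mathcal I .
\]
Let $k\in\mathcal I$ and $x\in P$. Then $\xi=\pi_kx$ lies in $\E\cap V_k$, and $|x-\xi|\le\eps\alpha_k$. If $\xi\notin P_k(T)$, then at some time $t$ when $k$ is active, $\ell_t^\top\xi$ lies outside $I_t$ but within $H\eps\alpha_k$ of it.

A coordinate of a uniform point in the unit $k$-ball has density at most $k/2$, because the ball contains the double cone over its equatorial section. When $k$ is active, $\ell_t^\top\xi$ thus has density at most $k/(2\eta\alpha_k)$ under $\mu_k$. Summing over the two ends of each interval gives
\begin{equation}\label{proj}
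\mu_k(\pi_kP)\le\frac{n}{\Lambda^\eta(V_k)}+\frac{nTH\eps}{\eta}.
\end{equation}

3) The new ellipsoid. Fix any $k\le n$. The shrunken copy of $\E^+$ lies in $F_TP$. Take preimages $x_0,x_1,\dots,x_k\in P$ of its center and of the ends of its first $k$ semi-axes, and put $u_j=x_j-x_0$. Then
\[
D_k(\E^+)=n^k|F_Tu_1\wedge\dots\wedge F_Tu_k| .
\]
Each $u_j$ lies in $2\E$. The coefficient of $e_{i_1}\wedge\dots\wedge e_{i_k}$ in $u_1\wedge\dots\wedge u_k$ is therefore $2^k\alpha_{i_1}\cdots\alpha_{i_k}$ times a number, and the squares of these numbers sum to at most $1$. It follows that
\begin{equation}\label{crude}
D_k(\E^+)\le(2nH)^kD_k .
\end{equation}

If $k\in\mathcal I$, every product $\alpha_{i_1}\cdots\alpha_{i_k}$ other than the one with indices $1,\dots,k$ is at most $\eps D_k$. Hence $u_1\wedge\dots\wedge u_k$ differs from $\pi_ku_1\wedge\dots\wedge\pi_ku_k$ by at most $2^k\eps D_k$. The norm of the latter is $k!$ times the volume of a simplex in $\pi_kP$, so it is at most $k!\,2^kD_k\,\mu_k(\pi_kP)$. By \eqref{eta}, \eqref{proj} and $J(F_T,V_k)\le H^k$,
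\[
D_k(\E^+)\le(2n)^kD_k\Big[n\,k!\,(b')^k+\eps H^k\Big(1+\frac{k!\,nTH}{\eta}\Big)\Big].
\]
Since $n\,k!\le n^{2k}$ and $b'<b$, we can fix $\eps$, independently of $\E$, so that
\begin{equation}\label{good}
D_k(\E^+)\le(2n^3b)^kD_k,\quad k\in\mathcal I .
\end{equation}

4) Choice of $\Gamma$. Let $k\notin\mathcal I$. If $\alpha_k=0$, then $D_k(\E^+)=0$ by \eqref{crude}. Otherwise $k<n$ and $\alpha_{k+1}>\eps\alpha_k$. As $D_j\le\Phi^j\Gamma^{-j^2}$ for $0\le j\le n$,
\[
\eps D_k^2<D_{k-1}D_{k+1}\le\Phi^{2k}\Gamma^{-2k^2-2}.
\]
Together with \eqref{crude}, this gives
\[
\Gamma^kD_k(\E^+)^{1/k}\le2nH(\eps\Gamma^2)^{-1/(2k)}\Phi ,
\]
which is at most $2n^3b\,\Phi$ once $\Gamma$ is large. For $k\in\mathcal I$ the same bound follows from \eqref{good}. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma \ref{lem:table}.}
Since $\g>\g^*$, there are $T_0$ and $b>a_{T_0}$ with $2n^3b<\g^{T_0}$. Run $j$ blocks of length $T_0$, starting from $\Ball$. By Lemma \ref{lem:block}, the longest semi-axis of the last ellipsoid is at most $\Gamma^{n-1}(2n^3b)^j$. With $T=jT_0$, this is at most $\beta\g^T/2$ for all large $j$. Let $\hat x(T)$ be the center of that ellipsoid. For all mode and symbol strings, with $I_t$ now denoting the reported closed intervals in the original output coordinates, we have
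\begin{equation}\label{closed}
x\in\Ball,\ \ \ell_t^\top x\in I_t\text{ for all }t<T\quad\Longrightarrow\quad|F_Tx-\hat x(T)|\le\beta\g^T/2 .
\end{equation}
Suppose that no $\delta$ works for this scheme. Then there are trajectories with noise tending to zero and error larger than $\beta\g^T$. Along a subsequence their mode and symbol strings coincide, and their initial states converge to some $x$. The intervals are closed, so $x$ satisfies the hypothesis of \eqref{closed}. But $|F_Tx-\hat x(T)|\ge\beta\g^T$, a contradiction. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma \ref{lem:vol}.}
For 1), choose coordinates with $A=\mathrm{diag}(A_u,A_s)$, where $A_u$ carries the eigenvalues of modulus larger than $\g$. The component $x_u$ lies in the image of a ball of bounded radius under $(A_u/\g)^{-T}$, whose determinant has modulus $M_\g(A)^{-T}$. The component $x_s$ is bounded.

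For 2), $A^T\Ball$ lies in a box whose half-sides are the singular values $\varsigma_j$ of $A^T$. It is covered by $C\prod_j\max\{1,\varsigma_j\}=C\max_{0\le k\le n}\|(\wedge^kA)^T\|$ balls of radius $1/2$. By Gelfand's formula, the $T$-th root of this number tends to $M(A)$. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma \ref{lem:growth}.}
1) One output. Consider an observable pair $(A,c)$ with no eigenvalue on the unit circle. Write $A=\mathrm{diag}(A_u,A_s)$ with $A_u^{-1}$ and $A_s$ Schur stable, and split $c$ and $x$ accordingly. The matrices
\[
Y=\sum_{j\ge1}(A_u^{-j})^\top c_uc_u^\top A_u^{-j},\qquad Z=(1+|c_s|^2)\sum_{j\ge0}(A_s^j)^\top A_s^j
\]
are positive definite, the first by observability. Put $|x|_*^2=x_u^\top Yx_u+x_s^\top Zx_s$. We have $A_u^\top YA_u=Y+c_uc_u^\top$, and
\[
|Ax|_*^2=|x|_*^2+(c_u^\top x_u)^2-(1+|c_s|^2)|x_s|^2 .
\]
Let $\psi(x)=|x|_*^2+(c_u^\top x_u)^2$. Relative to $|\cdot|_*^2$, the form $\psi$ has all eigenvalues at least $1$ and determinant $(\det A_u)^2=M(A)^2$. If $c^\top x=0$, then $|c_u^\top x_u|\le|c_s||x_s|$. Consequently
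\begin{equation}\label{two}
|Ax|_*^2\le\psi(x)\ \text{ for all }x,\qquad |Ax|_*^2\le|x|_*^2\ \text{ if }c^\top x=0 .
\end{equation}

2) Several outputs. Fix a numbering of the sensors, and choose block coordinates $x=(x_1,\dots,x_p)$ with $\U_{\{1,\dots,i\}}=\{x_1=\dots=x_i=0\}$. Some blocks may be empty. Then $A$ is block lower triangular, $c_i^\top x=\sum_{j\le i}c_{ij}^\top x_j$, and each pair $(A_{ii},c_{ii})$ is observable. Put $M_i=M(A_{ii})$. Give each block the norm and the form $\psi_i$ of step 1), make the blocks orthogonal, and let $J_*$ be the volume factor for this inner product.

Let $A_0=\mathrm{diag}(A_{11},\dots,A_{pp})$. Suppose that $c_{ii}^\top x_i$ vanishes on $V$ for all $i\in\J$. By \eqref{two}, on $V$ we have
\[
|A_0x|_*^2\le\sum_{i\in\J}|x_i|_*^2+\sum_{i\notin\J}\psi_i(x_i).
\]
The form on the right has eigenvalues at least $1$ and determinant $\prod_{i\notin\J}M_i^2$. By eigenvalue interlacing, its restriction to $V$ has no larger determinant. Hence
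\begin{equation}\label{diag}
J_*(A_0,V)\le\prod_{i\notin\J}M_i .
\end{equation}

Now use $\eps^jx_j$ as the new $j$-th block coordinate. The matrix becomes $A_\eps$, with blocks $\eps^{i-j}A_{ij}$. The $i$-th output, multiplied by $\eps^i$, becomes $\sum_{j\le i}\eps^{i-j}c_{ij}^\top x_j$. As $\eps\to0$, these tend to $A_0$ and $c_{ii}^\top x_i$. We claim that for small $\eps$,
\begin{equation}\label{step}
J_*(A_\eps,V)\le\vartheta\prod_{i\notin\J}M_i
\end{equation}
for all $\J$ and all $V$ on which the outputs in $\J$ vanish. Otherwise there are counterexamples with $\eps\to0$, a fixed $\J$ and convergent subspaces, and their limit violates \eqref{diag}.

3) Iteration. Fix such an $\eps$. We may assume that $A^T$ is injective on $V$. Multiplying \eqref{step} along $V,AV,\dots,A^{T-1}V$ and returning to the original norm gives
\[
J(A^T,V)\le C\vartheta^T\prod_{i}M_i^{n_i}.
\]
This holds for each of the finitely many numberings, with the corresponding $M_i$ and a common $C$. Choose the numbering with $n_1\le\dots\le n_p$, and put $n_0=0$. By hypothesis, $\prod_{i\ge j}M_i=M(A|\U_{\{1,\dots,j-1\}})\le\prod_{i\ge j}K_i$. Therefore
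\[
\prod_iM_i^{n_i}=\prod_{j}\Big(\prod_{i\ge j}M_i\Big)^{n_j-n_{j-1}}\le\prod_{j}\Big(\prod_{i\ge j}K_i\Big)^{n_j-n_{j-1}}=\prod_iK_i^{n_i},
\]
as required. \hfill$\blacksquare$

\end{document}
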